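\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\begin{center}
{\bf\LARGE Identification and Minimax Rates in a Functional Single Index Model without a Joint Density}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Whether a species gains from environmental variability depends on the curvature of the link $g$ in the model $Y=g(\int X\beta^0)+\epsilon$, and this curvature has a meaning only once the index $\int X\beta^0$ is determined. Ye and Hooker (2018) impose one non-degeneracy condition on the covariate: every index $\int X\beta$ has a bounded density. We ask what this condition gives by itself. It allows $X$ to lie on a curve and the efficient information for $\beta^0$ to vanish. We prove that it still identifies the index and the curvature. If $g$ has $s\ge3$ derivatives and $p$ basis functions approximate the index to within $p^{-\lambda}$, the index can be estimated at the rate $n^{-(s-1)/(2s)}+n^{-\lambda/(2\lambda+1)}$, and neither exponent can be improved. For Lipschitz $g''$ the first term is $n^{-1/3}$. If pairs of indices have fractal dimension at least $D>1$, the exact minimax rate has first term $n^{-(s-2+D)/(2s)}$. We prove this for all $D\le2$ when $X$ is finite dimensional, and for $D<3/2$ in general. The lower bounds use an explicit H\"older curve whose projections all have bounded densities.
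\end{abstract}

\section{Introduction}
\subsection{Ecological Motivation}
By Jensen's inequality, a plant with a convex response to its environment grows faster when that environment fluctuates, and a plant with a concave response grows more slowly. Ye and Hooker \cite{YH} describe growth $Y$ in terms of a climate history $X$ by the functional single index model
\[
Y=g\left(\int_0^1X(t)\beta^0(t)\,dt\right)+\epsilon ,
\]
and read the ecological conclusion from an estimate of $g''$.

This requires enough variation among climate histories. Suppose that one seasonal factor $T$, uniform on $[1,2]$, drives the whole history, and that $X$ has two basis coefficients, the centered versions of $T$ and $T^2$. The mean response $T^{3/2}$ is strictly convex in the first coefficient and strictly concave in the second. No amount of data can decide between the two conclusions.

The usual way to exclude such examples is to assume a joint density, or to assume that $X$ still varies once the index is fixed. Assumption 6 of \cite{YH} asks for less: the one-dimensional variables $\int X\beta$ should have uniformly bounded densities. It excludes the example, because $(T-3/2)^2$ has an unbounded density. Does it exclude every such example? If so, how accurately can the index be estimated?

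We answer both questions. Theorem 2 shows that two models with close regression functions have close indices and close curvatures, with constants free of the dimension. Theorem 6 gives the rate for the index,
\begin{equation}\label{rate}
r_n=\max\left\{n^{-\frac12+\frac{2-D}{2s}},\ n^{-\frac{\lambda}{2\lambda+1}}\right\}.
\end{equation}
Here $s$ is the smoothness of $g$, $\lambda$ measures the approximability of $\beta^0$, and $D\in[1,2]$ is a lower bound for the fractal dimension of a pair of indices. Bounded one-dimensional densities give $D=1$, and bounded bivariate densities give $D=2$. The second term is familiar from functional linear regression. The first is present even when $X$ has only two coefficients. In particular, the root-$n$ rate stated in Theorem 5 of \cite{YH} cannot hold uniformly under the assumptions made there.

\subsection{Previous Results}
\subsubsection{Single Index Model}
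For a finite dimensional covariate, Ichimura \cite{I} and Lin and Kulasekera \cite{LK} prove identification from conditions on the support of $X$. Root-$n$ estimators include semiparametric least squares \cite{I,HHI}, iterated average derivatives \cite{HJS}, smoothing splines \cite{KP} and conditional regression \cite{LMV}. The information bound behind this theory is the covariance of $g'(U)\{X-\E(X\mid U)\}$, where $U$ is the true index, and it is zero in our examples. Balabdaoui, Durot and Jankowski \cite{BDJ} use bounded densities of projections to control prediction error for a monotone link. To identify the index they add a positive joint density on a convex set. We know of no earlier identification theorem or index rate that uses only the one-dimensional distributions.

Parameters that are identified but have zero information occur in other models; see Khan and Tamer \cite{KT}. Our estimator borrows undersmoothing from partially linear models \cite{R}, and its analysis uses the small-ball method of Koltchinskii and Mendelson \cite{KM}.

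\subsubsection{Functional Single Index Model}
Chen, Hall and M\"uller \cite{CHM} obtain polynomial rates for prediction. Balasubramanian, M\"uller and Sriperumbudur \cite{BMS} estimate the direction of $\beta^0$ at functional linear model rates when $X$ is Gaussian. Ye, Hooker and Ellner \cite{YHE} suggest that many fits may estimate $g$ well while disagreeing about $g''$. Theorem 2 bounds this disagreement for links with bounded derivatives.

\subsubsection{Measures with Bounded Projections}
A set that carries a measure with bounded projections cannot be covered by strips of small total width. Sets that can be so covered are called tube null, and smooth curves are the basic example \cite{CSV}. Lemma 1 is a quantitative use of this idea. Shmerkin and Suomala \cite{SS} construct random measures of dimension one with bounded projections. Algom, Rodriguez Hertz and Wang \cite{ARW} give a singular self-affine measure with all projections absolutely continuous. Our lower bound needs bounded projections for a measure on the graph of a H\"older function. The function we use is a zigzag related to the self-affine functions of K\^ono \cite{K}, whose occupation densities were studied by Bertoin \cite{B}.

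\section{Estimation Procedure}
We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. An \emph{index} is a random variable $W=\int X\beta$ with $\beta\in L^2[0,1]$, and we identify coefficient functions that give the same index. Write $\|W\|^2=\E W^2$, and call $W$ \emph{standard} if $\|W\|=1$. The true index $U=\int X\beta^0$ is standard. Its sign is arbitrary, so the loss is
\[
d(V,U)=\min\{\|V-U\|,\|V+U\|\}.
\]
For an estimated index, these norms refer to a new copy of $X$ with the sample held fixed.

Fix an orthonormal basis $\phi_1,\phi_2,\dots$, and let $\I_k$ be the space of indices with $\beta\in\mathrm{span}(\phi_1,\dots,\phi_k)$. For an integer $s\ge3$, let $\G$ be the set of functions $f$ on $\mathbb R$ such that $f,f',\dots,f^{(s-1)}$ are bounded by $L$ and $f^{(s-1)}$ is $L$-Lipschitz. Throughout, ``polynomial'' means a polynomial of degree less than $s$. An \emph{$\ell$-cell} is an interval $[k\ell,(k+1)\ell)$, and $\mathcal P_\ell$ is the space of functions that are polynomial on each $\ell$-cell.

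The constants $\kappa,\lambda,D$ are specified in Section 3. Put
\[
H=2-D,\qquad p=\lceil n^{1/(2\lambda+1)}\rceil,\qquad \bar p=\lfloor n/\log n\rfloor .
\]
Split the sample into $55$ blocks of size $\lfloor n/55\rfloor$. Each step below uses a new block. We write $\P_n$ for the average over the current block and $\|W\|_n^2=\P_nW^2$.

\medskip\noindent\textbf{Starting value.} Let $\G_n\subset\G$ be a smallest net of radius $n^{-s/(2s+1)}$ for the norm $\sup_u|f(u)|(1+|u|)^{-s-1}$.
\begin{enumerate}
\item Choose a smallest net $\mathcal N$ of radius $1/n$, for $\|\cdot\|_n$, inside $\{W\in\I_p:0<\|W\|_n\le2\}$.
\item Let $(\tilde g,\tilde W)$ minimize $\P_n\{Y-f(W)\}^2$ over $\G_n\times\mathcal N$.
\item Set $V_0=\tilde W/\|\tilde W\|_n$ and $\hat g(v)=\tilde g(\|\tilde W\|_nv)$.
\end{enumerate}
The curvature estimate is $\hat g''(V_0)$. The index needs further refinement.

\medskip\noindent\textbf{Update.} Given $V\in\I_p$ and an accuracy $\delta\in[r_n,1]$, put
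\[
\delta_+=\max\{\delta^{19/18},r_n\},\qquad h=\max\{\delta^{1/s},n^{-1/(2s+1)}\},\qquad \ell=h\big/\big\lceil h\delta_+^{-1/(s-H)}\big\rceil .
\]
Each $h$-cell is then a union of $\ell$-cells, and $\ell^{s-H}\asymp\delta_+$. Let $R_0=1+8/\sqrt\kappa$.
\begin{enumerate}
\item[(a)] Retain the $h$-cells $I\subset[-R_0,R_0]$ with $\P_n(V\in I)\ge\kappa h/(16R_0)$. On each, fit a polynomial $\hat Q_I(V)$ to $Y$ by least squares and set $\gamma=\hat Q_I'$. Let $S$ be the union of the retained cells on which $|\gamma|\ge\kappa/2$ everywhere.
\item[(b)] Minimize $\P_n\,1\{V\in S\}\{Y/\gamma(V)-Q(V)-W\}^2$ over $Q\in\mathcal P_\ell$ and $W\in\I_{\bar p}$. Call the resulting index $\hat W$.
\item[(c)] Set $V^\circ=V+\hat\Pi_p\hat W-\hat\Pi_V\hat W$, where $\hat\Pi_p$ and $\hat\Pi_V$ are the least squares projections onto $\I_p$ and the span of $V$.
\item[(d)] Return $V_+=V^\circ/\|V^\circ\|_n$ and the accuracy $\delta_+$.
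\end{enumerate}
Start from $V_0$ with $\delta=r_n^{1/2}$ and apply $13$ updates. The result is $\hat U=\int X\hat\beta$. Ties and divisions by zero may be resolved by any measurable rule.

\section{Assumptions}
Fix $s\ge3$, $L,M\ge1$, $0<\kappa\le1/2$, $\sigma>0$ and $1\le D\le2$.
\begin{enumerate}
\item The covariate is centered, with $\E\int X^2<\infty$. The error is $N(0,\sigma^2)$ and independent of $X$.
\item Every standard index $V$ has a density bounded by $M$, and $\E|V|^{2s+2}\le M$. This is Assumption 6 of \cite{YH} with a moment bound added. We standardize because, in infinite dimension, the variance of $\int X\beta$ is not bounded below on the unit sphere.
\item If $V,Z$ are uncorrelated standard indices and $I,J$ are intervals of length $t\le1$, then $\P(V\in I,Z\in J)\le Mt^D$. \emph{For $D=1$ this follows from Assumption 2 and is no restriction.}
\item The link $g$ belongs to $\G$, the index $U$ is standard, and $\P(|g'(U)|\ge\kappa)\ge\kappa$. The last condition excludes flat links. The smoothness assumed in \cite{YH} is $s=3$.
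\item One of the following holds.
\begin{enumerate}
\item[(i)] $\inf_{W\in\I_k}\|U-W\|\le Lk^{-\lambda}$ for all $k\ge1$, where $\lambda>1/4$, and $D<3/2$.
\item[(ii)] $X\in\mathrm{span}(\phi_1,\dots,\phi_{p_0})$ for a fixed $p_0\ge2$. In this case we take $p=\bar p=p_0$ and $\lambda=\infty$, and read $\lambda/(2\lambda+1)$ as $1/2$.
\end{enumerate}
\end{enumerate}
Let $\mathcal M$ be the set of models satisfying these assumptions. The distribution of $X$ is unknown. Positive constants $c,C$ depend only on the constants above, and all $O_p$ statements are uniform over $\mathcal M$. ``With high probability'' means with probability tending to one, uniformly over $\mathcal M$.

\section{Convergence Rates}
The standard inequalities (A1)--(A4) used in this section are stated in Appendix A.

\subsection{Identification}
We first show that an index cannot be close to a polynomial in an uncorrelated index.

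\begin{lemma}
There is a constant $\nu>0$ with the following property. Let $V$ be a standard index, $W$ an index uncorrelated with $V$, $Q$ a polynomial and $I$ an interval of length $\ell\le1$. If $A=\ell^H\|W\|+\ell\sup_I|Q'|$ is positive, then
\[
\P\left(V\in I,\ |W-Q(V)|\le tA\right)\le C\ell t^\nu\qquad\text{for all }t>0.
\]
\end{lemma}
\begin{proof}
Since $\P(V\in I)\le M\ell$, we may assume $t\le1/4$. Put $B=\sup_I|Q'|$.

Suppose first that $\ell B\le\sqrt tA$. Then $\ell^H\|W\|\ge A/2$. The event confines $W$ to an interval of length $\ell B+2tA\le2\sqrt tA$, so it confines $(V,W/\|W\|)$ to a rectangle with sides $\ell$ and $w=4\sqrt t\,\ell^H$. If $w\ge\ell$, cover the rectangle by at most $2w/\ell$ squares of side $\ell$. Assumption 3 gives the bound $2Mw\ell^{1-H}=8M\ell\sqrt t$. If $w<\ell$ and $H<1$, squares of side $w$ give $2M\ell w^{1-H}\le C\ell t^{(1-H)/2}$. If $H=1$, Assumption 2 gives $Mw=4M\ell\sqrt t$.

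Suppose next that $\ell B>\sqrt tA$, and put $\tau=t^{1/8}$. The event implies $|W-Q(V)|\le\tau^4\ell B$. Divide $I$ into $\lceil\tau^{-2}\rceil$ equal pieces. By (A1), the pieces on which $|Q'|<\tau B$ everywhere have total probability at most $C\ell\tau^{1/s}$. In any other piece choose $v$ with $|Q'(v)|\ge\tau B$. Since $|Q''|\le CB/\ell$, the polynomial is within $C\tau^4\ell B$ of its tangent at $v$ on that piece. The event therefore confines $W-Q'(v)V$ to an interval of length $C\tau^4\ell B$. This variable is an index of norm at least $\tau B$, so by Assumption 2 the piece contributes at most $C\tau^3\ell$. The sum over these pieces is at most $C\tau\ell$.
\end{proof}

Summing over cells, we get for $W\ne0$, $Q\in\mathcal P_\ell$ and $R\ge1$,
\begin{equation}\label{sum}
\P\left(|V|\le R,\ |W-Q(V)|\le t\ell^H\|W\|\right)\le CRt^\nu .
\end{equation}

\begin{theorem}
Suppose Assumptions 1--4 hold. Let $V$ be a standard index and $f\in\G$, with $\E|g(U)-f(V)|\le\eta$ for some $0<\eta\le1$. Then
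\[
d(V,U)\le C\eta^{1-H/s},
\]
and for each $\alpha>0$ there is a constant $C_\alpha$ such that
\[
\P\left(|g''(U)-f''(V)|>C_\alpha\eta^{1-2/s}\right)\le\alpha .
\]
In particular, $g(U)=f(V)$ implies $V=\pm U$ and $g''(U)=f''(V)$ almost surely.
\end{theorem}
\begin{proof}
Replacing $(f,V)$ by $(f(-\,\cdot),-V)$ if necessary, write $U=\rho V+W$ with $\rho\ge0$ and $W$ uncorrelated with $V$. Then $1-\rho\le\|W\|^2$ and $\|U-V\|^2\le2\|W\|^2$. Put $\ell=\eta^{1/s}$.

\emph{The index.} Let $R=2/\sqrt\kappa$. By Chebyshev's inequality, the event that $|U|\le R$, $|V|\le R$ and $|g'(U)|\ge\kappa$ has probability at least $\kappa/2$. Cover $[-R,R]$ by intervals of length $\kappa/(2L)$. One of them, $J$, satisfies $\P(U\in J,|V|\le R)\ge c$ and $|g'|\ge\kappa/2$ on $J$.

Let $G$ be the inverse of $g|_J$, continued beyond each end of $g(J)$ by its Taylor polynomial of degree $s-1$. On $[-L,L]$, both $G$ and its first $s-1$ derivatives are bounded and Lipschitz with constant $C$. The same is then true of $G\circ f$ on $\mathbb R$, so some $Q\in\mathcal P_\ell$ is uniformly within $C\ell^s$ of $G(f(v))-\rho v$. When $U\in J$ we have $U=G(g(U))$, and hence
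\[
|W-Q(V)|\le C|g(U)-f(V)|+C\ell^s .
\]
Markov's inequality gives $\P(|V|\le R,|W-Q(V)|\le C\ell^s)\ge c/2$. By \eqref{sum}, $\|W\|\le C\ell^{s-H}$.

\emph{The curvature.} For each $\ell$-cell $I$, let $Q_I$ be the Taylor polynomial of $g-f$ at the left endpoint $v_I$. For $V\in I$ put $F=Q_I(V)+g'(v_I)W$. Expanding $g(U)$ about $V$ gives
\[
|g(U)-f(V)-F|\le C\left\{\ell^s+\ell|W|+(1-\rho)|V|+(U-V)^2\right\}.
\]
Since $\|W\|\le C\ell^{s-1}$, it follows that $\E|F|\le C\ell^s$.

Take $K,R\ge1$, and call $I$ bad if $\sup_I|Q_I'|>K^2\ell^{s-1}$. For a bad cell, Lemma 1 applied to the index $-g'(v_I)W$ gives $\P(V\in I,|F|\le K\ell^s)\le C\ell K^{-\nu}$. Thus $V$ lies in a bad cell with probability at most $R^{-2}+C/K+CRK^{-\nu}$. Choose $R$ and then $K$ to make this at most $\alpha/2$. On the other cells, (A1) and Taylor's theorem give $|g''-f''|\le CK^2\ell^{s-2}$. Finally $\E|g''(U)-g''(V)|\le C\ell^{s-1}$, and Markov's inequality completes the proof.
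\end{proof}

\subsection{Convergence Rate of $g''$}
\begin{theorem}
Let $\eta_n=n^{-s/(2s+1)}+n^{-\lambda/(2\lambda+1)}\sqrt{\log n}$. Under Assumptions 1--5, $d(V_0,U)=O_p(r_n^{1/2})$, and at a new copy of $X$,
\[
\hat g''(V_0)-g''(U)=O_p\big(\eta_n^{1-2/s}\big).
\]
\end{theorem}
For $\lambda>s$ this is $n^{-(s-2)/(2s+1)}$, the optimal rate for a second derivative when the index is known \cite{S}.
\begin{proof}
Every standard index satisfies $\P\{|W|>1/(4M)\}\ge1/2$. Since $p=o(n)$, (A2) shows that on any one block, with high probability,
\begin{equation}\label{iso}
\|W\|\le C\|W\|_n\qquad\text{for all }W\in\I_p .
\end{equation}
A volume argument gives $\log|\mathcal N|\le Cp\log n$. Applying (A3) on each interval $[j,j+1]$ gives
\[
\log|\G_n|\le C\sum_{j\in\mathbb Z}\left\{n^{-s/(2s+1)}(1+|j|)^{s+1}\right\}^{-1/s}\le Cn^{1/(2s+1)}.
\]
With high probability the orthogonal projection of $U$ onto $\I_p$ has empirical norm at most $2$. Then some $W^*\in\mathcal N$ has $\|W^*-U\|\le C(p^{-\lambda}+n^{-1})$. By the moment bound, some $f^*\in\G_n$ has $\|f^*(U)-g(U)\|\le Cn^{-s/(2s+1)}$. As $f^*$ is Lipschitz, (A4) yields $\|\tilde g(\tilde W)-g(U)\|=O_p(\eta_n)$.

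Put $\tau=\|\tilde W\|$. By \eqref{iso}, $0<\tau\le C$ with high probability. Apply Theorem 2, with a larger $L$, to $V=\tilde W/\tau$ and $f=\tilde g(\tau\,\cdot)$. On the third block $\|\tilde W\|_n/\tau=1+O_p(n^{-1/2})$. This proves the curvature bound, and gives $d(V_0,U)=O_p(\eta_n^{2/3})$. Finally $\eta_n^{2/3}=O(r_n^{1/2})$, because $\eta_n\le n^{-3/7}+r_n\sqrt{\log n}$ and $r_n\ge n^{-1/2}$.
\end{proof}

\subsection{Convergence Rate of $\beta$}
By \eqref{sum}, a standard index uncorrelated with $V$ stays at distance at least of order $\ell^H$ from the piecewise polynomials in $V$. The next lemma shows that only a few directions can come this close. This is why the loss of information does not multiply the functional linear rate.

\begin{lemma}
Given $\alpha>0$ and $R\ge1$, there is $c>0$ with the following property. Let $V$ be standard, let $\mathcal E$ be a $j$-dimensional space of indices uncorrelated with $V$, and let $W\mapsto Q_W$ be a linear map from $\mathcal E$ to $\mathcal P_\ell$, where $\ell\le1$. Then some standard $W\in\mathcal E$ satisfies
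\[
\P\left(|V|\le R,\ |W-Q_W(V)|\le c\min(j\ell,1)^H\right)\le\alpha .
\]
\end{lemma}
\begin{proof}
For $j<2s$ use \eqref{sum}. Otherwise put $k=\min(\lfloor j/(2s)\rfloor,\lfloor1/\ell\rfloor)$, and merge consecutive cells into intervals $J$ of length $w=k\ell$. Then $\min(j\ell,1)/(4s)\le w\le1$. For an orthonormal basis $W_1,\dots,W_j$ of $\mathcal E$, define $N\ge0$ by
\[
N^2=\frac1j\sum_{i=1}^j\{W_i-Q_{W_i}(V)\}^2 .
\]
This random variable does not depend on the basis.

Fix $J$. Requiring $Q_W=0$ on $J$ imposes at most $ks\le j/2$ linear conditions. Choose the basis so that its first $j'\ge j/2$ members satisfy them. If $V\in J$ and $N\le tw^H$, then at least half of $|W_1|,\dots,|W_{j'}|$ are at most $2tw^H$. By Lemma 1 with $Q=0$,
\[
\P(V\in J,N\le tw^H)\le\frac2{j'}\sum_{i\le j'}\P(V\in J,|W_i|\le2tw^H)\le Cwt^\nu .
\]
Hence $\P(|V|\le R,N\le tw^H)\le CRt^\nu$.

Now fix one basis and let $W=\sum\omega_iW_i$, with $\omega$ uniform on the unit sphere and independent of $X$. Given $X$, the residual $W-Q_W(V)$ is distributed as $N\sqrt j\,\omega_1$, and $\P(\sqrt j|\omega_1|\le t)\le Ct$. So the event $\{|V|\le R,\ |W-Q_W(V)|\le t^2w^H\}$ has probability at most $CRt^\nu+Ct$ on average over $\omega$, and therefore for some $\omega$. Take $t$ small.
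\end{proof}

\begin{theorem}
Suppose Assumptions 1--5 hold and $r_n\le\delta\le n^{-c_0}$ for a fixed $c_0>0$. If $V\in\I_p$ is computed from earlier blocks and $d(V,U)=O_p(\delta)$, then one update gives $d(V_+,U)=O_p(\delta_+)$.
\end{theorem}
\begin{proof}
Condition on the earlier blocks. After replacing $(g,U)$ by $(g(-\,\cdot),-U)$ if necessary, it suffices to treat a fixed $V$ with $\|U-V\|\le K\delta$, for an arbitrary constant $K$. For large $n$ we have $1/2\le\|V\|\le2$, so the results above apply to $V$ after rescaling. Write $U=aV+W^0$ with $W^0$ uncorrelated with $V$. Then $|a-1|+\|W^0\|=O(\delta)$. Let $\Pi_k$ be the orthogonal projection onto $\I_k$.

\emph{Step 1: the derivative.} In (a), by (A2), with high probability $|(\P_n-\P)(V\in J)|\le n^{-1/3}=o(h)$ for all intervals $J$. Let $\|\cdot\|_I$ be the root mean square over the observations in a retained cell $I$. For a nonzero polynomial $Q$, the subset of $I$ where $|Q|\le\tau\sup_I|Q|$ consists of at most $s$ intervals, of total length at most $Ch\tau^{1/s}$. For a small constant $\tau$ it contains at most half of the observations in $I$. Hence $\sup_I|Q|\le C\|Q\|_I$.

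Let $T_I$ be the Taylor polynomial of $g$ on $I$. Then $\hat Q_I-T_I$ is the least squares projection of
\[
\{g(V)-T_I(V)\}+\{g(U)-g(V)\}+\epsilon .
\]
Uniformly over retained cells, the three projections have $\|\cdot\|_I$ norms at most
\[
Ch^s,\qquad C\{\P_n(U-V)^4/h\}^{1/4}=O_p(\delta h^{-1/4}),\qquad O_p\big(\sqrt{\log n/(nh)}\big),
\]
the last by a union bound over chi-squared variables with $s$ degrees of freedom. All three are $O_p(h^{s-1/4})$, since $\delta\le h^s$, $nh^{2s+1}\ge1$ and $h$ decays polynomially. By (A1),
\[
\max_I\sup_I\big|\hat Q_I^{(k)}-g^{(k)}\big|=O_p(h^{s-k-1/4}),\qquad 0\le k<s .
\]
Thus $\sup_S|\gamma-g'|=O_p(h^{s-5/4})$, and with high probability $\gamma$ and its derivatives are bounded by $L+1$ on each retained cell.

For a new $X$, we have $\P(|V|>R_0-1)\le\kappa/16$, and the discarded cells inside $[-R_0,R_0]$ have total probability at most $\kappa/8+o(1)$. If $V$ lies in a retained cell, $|g'(U)|\ge\kappa$ and $|U-V|\le\sqrt\delta$, then $|\gamma|\ge\kappa-o(1)$ on that cell. So with high probability
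\begin{equation}\label{mass}
\P(V\in S)\ge\kappa/2 .
\end{equation}
We now condition on the block used in (a) as well.

\emph{Step 2: a linear model.} Let $\mathcal E_0$ be the orthogonal complement of $V$ in $\I_{\bar p}$, and put $W^*=\Pi_{\bar p}W^0\in\mathcal E_0$. By Step 1, some $Q^*\in\mathcal P_\ell$ is within $C\ell^s$ of $g(v)/\gamma(v)+(a-1)v$ on $S$. Expanding $g(U)$ about $V$, we get on $\{V\in S\}$
\[
Y/\gamma(V)=Q^*(V)+W^*+\xi+\epsilon/\gamma(V),
\]
where $\xi$ is a function of $X$, set to zero for $V\notin S$, and
\[
\|\xi\|=O_p\big(\ell^s+\delta h^{s-5/4}+\delta^2+\bar p^{-\lambda}\big).
\]
We claim that this is $O_p(\ell^s)$. Since $\ell^s\asymp\delta_+^{s/(s-H)}$ and $s/(s-H)\le3/2$,
\begin{equation}\label{ell}
\max\{\delta_+^{3/2},n^{-1/2}\}\le C\ell^s .
\end{equation}
If $h^s=\delta$, then $\delta h^{s-5/4}\le\delta^{19/12}\le\delta_+^{3/2}$. Otherwise $\delta h^{s-5/4}\le n^{-(2s-5/4)/(2s+1)}\le n^{-1/2}$. Also $\delta^2\le\delta h^s$, and $\bar p^{-\lambda}=O(r_n^{3/2})$ because $\lambda>1/4$. This proves the claim.

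\emph{Step 3: the eigenvalues.} On the block used in (b), consider the quadratic form
\[
\Omega(W)=\min_{Q\in\mathcal P_\ell}\P_n1\{V\in S\}\{W-Q(V)\}^2,\qquad W\in\mathcal E_0 .
\]
The minimizer $Q_W$ can be chosen linear in $W$. Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $\Omega$ relative to $\|\cdot\|^2$. By Lemma 4 with $\alpha=\kappa/4$ and \eqref{mass}, every $j$-dimensional subspace of $\mathcal E_0$ contains a standard $W$ with
\[
\P\left(V\in S,\ |W-Q_W(V)|>c\min(j\ell,1)^H\right)\ge\kappa/4 .
\]
The functions $1\{V\in S\}\{W-Q(V)\}$ form a space of dimension at most $\bar p+C/\ell=o(n)$. By (A2), with high probability all these events have empirical probability at least $\kappa/8$. The Courant--Fischer formula then gives
\[
\mu_j\ge c\min(j\ell,1)^{2H}\quad\text{for all }j .
\]
Under Assumption 5, either $2H>1$ or the dimension is bounded. In both cases
\begin{equation}\label{trace}
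\sum_{j\le k}\mu_j^{-1}\le C(k+\ell^{-2H}).
\end{equation}

Let $\hat W_\perp$ be the component of $\hat W$ in $\mathcal E_0$. Multiples of $V$ are absorbed by $Q$, so $\hat W_\perp$ is the least squares coefficient in the model of Step 2. Write $\hat W_\perp-W^*=\Delta_\xi+\Delta_\epsilon$ for the contributions of $\xi$ and of the noise. Then
\[
\|\Delta_\xi\|\le\mu_1^{-1/2}\|\xi\|_n=O_p(\ell^{s-H})=O_p(\delta_+).
\]
Given the covariates, $\Delta_\epsilon$ has mean zero and covariance at most $(C/n)\Omega^{-1}$, because $|\gamma|\ge\kappa/2$ on $S$. By \eqref{trace}, its projection onto any fixed subspace of dimension at most $k$ has conditional mean square at most $C(k+\ell^{-2H})/n$. By \eqref{ell}, $\ell^{-2H}/n\le C\delta_+^2$. Taking $k=p$ and $k=\bar p$, we obtain
\begin{equation}\label{two}
\|\Pi_p(\hat W_\perp-W^*)\|=O_p(\delta_+),\qquad\|\hat W_\perp\|=O_p(1).
\end{equation}

\emph{Step 4: truncation.} Let $\Pi$ and $\hat\Pi$ be the orthogonal and least squares projections onto a fixed subspace of $\I_p$ with orthonormal basis $Z_1,\dots,Z_k$. For a fixed index $W$ put $\Delta=\hat\Pi W-\Pi W$. By \eqref{iso} and the normal equations,
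\[
c\|\Delta\|^2\le\P_n\{(W-\Pi W)\Delta\}\le\|\Delta\|\Big[\sum_{i\le k}\{\P_n(W-\Pi W)Z_i\}^2\Big]^{1/2}.
\]
Each average in the sum has mean zero and variance at most $C\|W\|^2/n$. Hence $\|\Delta\|=O_p(\sqrt{p/n}\,\|W\|)$.

The operator $\hat\Pi_p-\hat\Pi_V$ annihilates $V$, so in (c) we may replace $\hat W$ by $\hat W_\perp$. Using the last bound, \eqref{two} and $\|\Pi_pW^*-W^0\|\le Lp^{-\lambda}$, we find $\|V^\circ-V-W^0\|=O_p(\delta_+)$. Moreover $\|V+W^0-U/a\|=O(\delta^2)$. Step (d) estimates $\|V^\circ\|$ with relative error $O_p(n^{-1/2})$, and so $\|V_+-U\|=O_p(\delta_+)$.
\end{proof}

\subsection{Main Theorem}
\begin{theorem}
Let $r_n$ be given by \eqref{rate}.
\begin{enumerate}
\item[(i)] Under Assumptions 1--5, $d(\hat U,U)=O_p(r_n)$ uniformly over $\mathcal M$.
\item[(ii)] Let $D>1$. If $L\ge L_0(s)$ and $M\ge M_0(s,D)$, then $r_n$ is the minimax rate: for some $c>0$ and all large $n$,
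\[
\inf_{\tilde U}\sup_{\mathcal M}\P\{d(\tilde U,U)\ge cr_n\}\ge1/4 ,
\]
where the infimum is over all estimators $\tilde U=\int X\tilde\beta$.
\item[(iii)] Let $D=1$, so that Assumption 3 is vacuous, and let $\varepsilon>0$. If $L\ge L_0(s)$ and $M\ge M_0(s,\varepsilon)$, the same lower bound holds with $r_n$ replaced by
\[
\max\big\{n^{-\frac{s-1}{2s}-\varepsilon},\ n^{-\frac{\lambda}{2\lambda+1}}\big\}.
\]
\end{enumerate}
Each term of these lower bounds comes from one known distribution of $X$ that does not change with $n$.
\end{theorem}
\begin{proof}
By Theorems 3 and 5, the error after $k$ updates is $O_p(\max\{r_n^{(19/18)^k/2},r_n\})$. Since $(19/18)^{13}>2$, this proves (i). Lemmas 8 and 9 in Appendix B give the two terms of (ii). For (iii), use Lemma 9, and use Lemma 8 with some $H\in(0,1)$ such that $(1-H)/(2s)\le\varepsilon$.
\end{proof}

\section{Practical Implementation}
Only the starting value requires a nonlinear search. The updates are linear least squares problems. By Theorem 5, any independent starting value in $\I_p$ with polynomially small error reaches the rate $r_n$ after a fixed number of them.

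When the first term of \eqref{rate} dominates, the final cell width is of order $n^{-1/(2s)}$, which is smaller than the width $n^{-1/(2s+1)}$ suited to prediction. For a functional covariate, step (b) also fits more basis functions than step (c) keeps. Both choices reduce approximation error before it is magnified by $\ell^{-H}$. The nets and the sample splitting are devices for the proofs, and we have not studied the procedure numerically.

\section{Conclusion}
For a smooth link that is not flat, bounded densities of the one-dimensional indices determine both the index and the curvature. The ecological question is therefore well posed even if a single factor drives the whole climate history. The condition guarantees the exponent $(s-1)/(2s)$ for the index in finite dimension, and no larger one. The exponent rises linearly to $1/2$ as the dimension $D$ rises from $1$ to $2$. When $\beta^0$ is sufficiently smooth, the curvature keeps its one-dimensional rate throughout.

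Two cases are not settled here. At $D=1$ the density bound in our examples depends on $\varepsilon$, so we do not determine the exact rate for a given numerical value of $M$. For an infinite dimensional covariate with $D\ge3/2$, Theorem 6(i) applies with every value below $3/2$, but we do not claim that the resulting rate is sharp.

\appendix
\section{Standard Inequalities}
\textbf{(A1) Markov and Remez inequalities} \cite{BE}. For a nonzero polynomial $Q$ of degree less than $s$, an interval $I$ of length $\ell$ and $0<\tau\le1$,
\[
\sup_I|Q'|\le\frac C\ell\sup_I|Q|,\qquad\big|\{v\in I:|Q(v)|\le\tau\sup_I|Q|\}\big|\le C\ell\tau^{1/s}.
\]

\noindent\textbf{(A2) Vapnik--Chervonenkis bound} \cite[Sections 2.6 and 2.14]{VW}. If $\mathcal F$ is a $k$-dimensional space of measurable functions of $X$, then
\[
\E\sup_{F\in\mathcal F,\,t\ge0}\big|(\P_n-\P)(|F|>t)\big|\le C\sqrt{k/n}.
\]

\noindent\textbf{(A3) Kolmogorov--Tikhomirov bound} \cite[Theorem 2.7.1]{VW}. The restrictions of $\G$ to a unit interval can be covered by $\exp(C\eta^{-1/s})$ uniform balls of radius $\eta$.

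\medskip\noindent\textbf{(A4) Least squares over a finite class.} If $\mathcal F$ is a finite class of functions of $X$ bounded by $L$, its least squares fit $\hat F$ satisfies
\[
\|\hat F-g(U)\|^2\le3\min_{F\in\mathcal F}\|F-g(U)\|^2+O_p\{\log(2|\mathcal F|)/n\}.
\]
Indeed, for $\Delta=F-g(U)$, the excess loss $\Delta^2-2\epsilon\Delta$ has mean $\|\Delta\|^2$ and $k$th absolute moment at most $k!\,C^k\|\Delta\|^2$ for $k\ge2$. By Bernstein's inequality, with probability at least $1-2e^{-x}$, every empirical excess loss is within $\|\Delta\|^2/2+C(\log|\mathcal F|+x)/n$ of its mean.

\section{Lemmas for Theorem 6}
\begin{lemma}
Let $0<H<1$ and let $T$ be uniform on $[0,1]$. There is a function $\psi$ on $[0,1]$ such that, with $C$ depending only on $H$:
\begin{enumerate}
\item[(i)] $|\psi(u)-\psi(v)|\le C|u-v|^H$;
\item[(ii)] $(T,\psi(T))$ lies in any square of side $t\le1$ with probability at most $Ct^{2-H}$;
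\item[(iii)] $aT+b\psi(T)$ has a density bounded by $C$ whenever $a^2+b^2=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Choose an integer $q\ge2$ with $\theta=q^{(1-H)/H}\ge3$, and an odd integer $\bar b\ge\theta$. Put $B_0=1$ and $B_k=b_kB_{k-1}$, where $b_k=3$ if $B_{k-1}\ge\theta^{k-1}$ and $b_k=\bar b$ otherwise. Then $B_k\asymp\theta^k$, and $m_k=B_kq^k\asymp q^{k/H}$.

Start with $\psi_0(u)=u$. The graph of $\psi_k$ will consist of $m_k$ segments of width $1/m_k$ and height $q^{-k}$, so their slopes are $\pm B_k$. To obtain $\psi_k$, traverse each segment of $\psi_{k-1}$ from its lower end to its upper end, and replace it by a path with $b_k$ monotone runs. Measured from the lower end in units of $q^{-k}$, the path passes through the heights
\[
0\ \nearrow\ q+1\ \searrow\ 1\ \nearrow\ q+1\ \searrow\ \cdots\ \searrow\ 1\ \nearrow\ q .
\]
For $b_k=3$ this is $0,\,q+1,\,1,\,q$. The path has $b_kq$ unit steps, which are the new segments, and it keeps both endpoints. The functions $\psi_k$ converge to a function $\psi$ with $|\psi-\psi_k|\le3q^{-k}$. If $1/m_{k+1}<|u-v|\le1/m_k$, then $|\psi(u)-\psi(v)|\le7q^{-k}$, which proves (i).

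\emph{The vertical distribution.} Let $(u_k,z_k)$ be the lower end of the segment of $\psi_k$ above $T$, and write $z_k-z_{k-1}=e_kq^{-k}$. The positions of successive segments within their parents, counted from the lower end, are independent and uniform. Among the $b_kq$ steps, $e_k$ takes the value $0$ once, each of $1,\dots,q-1$ exactly $b_k$ times, and the value $q$ exactly $b_k-1$ times. So $e_k$ is distributed as a uniform digit in $\{0,\dots,q-1\}$ plus an independent Bernoulli variable $e_k'$ with mean $1-1/b_k$.

We have $\psi(T)=z_k+q^{-k}\zeta_k$, where $\zeta_k=\sum_{j\ge1}e_{k+j}q^{-j}\in[0,2]$ is independent of the $k$th segment. In distribution, $\zeta_k$ is a uniform variable on $[0,1]$ plus the independent variable $\Gamma_k=\sum_{j\ge1}e'_{k+j}q^{-j}$. Its density is therefore
\[
\varphi_k(y)=\P(y-1\le\Gamma_k\le y)\le1 .
\]
An interval of length $q^{-j}$ is compatible with at most three values of the first $j$ digits of $\Gamma_k$, so it has probability at most $3(1-1/\bar b)^j$. Hence $|\varphi_k(y)-\varphi_k(y')|\le C|y-y'|^{c}$, uniformly in $k$. This continuity is the purpose of the overshoot to height $q+1$.

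For (ii), choose $k$ with $1/m_{k+1}<t\le1/m_k$. The square lies above a bounded number of the intervals of generation $k$. Each has probability $1/m_k\le Ct$, and on each the conditional density of $\psi(T)$ is at most $q^k\le Ct^{-H}$. This proves (ii).

\emph{Projections with $|a|\le2\bar b$.} The variable $S_k=\psi(T)+au_k$ has density
\[
f_k(x)=q^k\,\E\varphi_k(y_k)=q^{k+1}\,\E\varphi_{k+1}(qy_k-e_{k+1}),\qquad y_k=q^k(x-z_k-au_k).
\]
Since $|u_{k+1}-u_k|\le1/m_k$,
\[
|y_{k+1}-(qy_k-e_{k+1})|\le q^{k+1}|a|/m_k\le C3^{-k}.
\]
The function $\varphi_{k+1}$ vanishes at both of these arguments unless $|y_k|\le C$, and that event implies $|S_k-x|\le(C+2)q^{-k}$. Therefore
\[
|f_{k+1}(x)-f_k(x)|\le Cq^k3^{-ck}\,\P(|y_k|\le C)\le C3^{-ck}\sup f_k .
\]
As $f_0\le1$, we get $\sup f_k\le\prod_{j\ge0}(1+C3^{-cj})<\infty$. Since $S_k\to\psi(T)+aT$, the limit has a density with the same bound. The bound depends only on $q$ and $\bar b$, and holds for every sequence $b_k\in\{3,\bar b\}$.

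\emph{Projections with $|a|>2\bar b$.} Choose $k$ with $2B_k<|a|\le2B_{k+1}$. Given the $k$th segment,
\[
\psi(T)+aT=z_k+au_k+q^{-k}\{\tilde\psi(\tilde T)\pm(a/B_k)\tilde T\},
\]
where $\tilde T$ is uniform and $\tilde\psi$ is built from $b_{k+1},b_{k+2},\dots$. By the previous case, the conditional density is at most $Cq^k$. It is supported within $Cq^{-k}$ of $z_k+au_k$.

The function $\psi_k(u)+au$ is monotone, with slope at least $B_k$ in absolute value. Its values at distinct vertices are thus at least $q^{-k}$ apart, and each vertex is the lower end of at most two segments. So a bounded number of segments contribute at any point, and the density of $\psi(T)+aT$ is at most $Cq^k/m_k\le C/|a|$. The two cases, together with the density of $T$ itself, give (iii).
\end{proof}

For the last two lemmas, fix a smooth compactly supported $g_0$ with $g_0(u)=2\kappa u$ on $[-2,2]$. Choose $L_0(s)\ge1$ so that $g_0$ and its first $s$ derivatives are bounded by $L_0/2$, and assume $L\ge L_0$. We use the standard reductions to testing in \cite[Chapter 2]{T}.

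\begin{lemma}
Let $0\le H<1$. There is a two-dimensional covariate satisfying Assumptions 1--3, with $D=2-H$ and some $M$ depending on $s$ and $H$, for which the following holds. For large $n$, every estimator has $d(\tilde U,U)\ge cn^{-(s-H)/(2s)}$ with probability at least $1/4$ under some $(g,U)$ satisfying Assumption 4 and the approximation bound of Assumption 5.
\end{lemma}
\begin{proof}
Let $H>0$. Put $U_0=\sqrt{12}\,(T-1/2)$, and let $Z_0$ be the standardized residual of $\psi(T)$ after linear regression on $1$ and $T$. The residual is nonzero by Lemma 7(iii). Set $X=U_0\phi_1+Z_0\phi_2$. Every uncorrelated standard pair is obtained from $(T,\psi(T))$ by one fixed invertible affine map followed by an orthogonal map. Hence Lemma 7 gives Assumptions 2 and 3. The approximation bound holds for every standard index, since $L\ge1$.

We have $Z_0=\Psi(U_0)$ for a bounded $H$-H\"older function $\Psi$ on $\mathbb R$. Let $\Psi_\ell$ be its convolution with a smooth compactly supported kernel of bandwidth $\ell=n^{-1/(2s)}$. Then
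\[
|\Psi-\Psi_\ell|\le C\ell^H,\qquad|\Psi_\ell^{(k)}|\le C\ell^{H-k}\quad(1\le k\le s).
\]
Put $\delta=c_1\ell^{s-H}$ and $\rho=\sqrt{1-\delta^2}$, and compare the two models
\[
(g,U)=(g_0,\ \rho U_0+\delta Z_0)\qquad\text{and}\qquad(g,U)=(\rho g_0+2\kappa\delta\Psi_\ell,\ U_0).
\]
For small $c_1$, both indices take values in $[-2,2]$, and both links belong to $\G$ and have derivative at least $\kappa$ there. The regression functions differ by $2\kappa\delta|\Psi-\Psi_\ell|(U_0)\le Cc_1n^{-1/2}$. The Kullback--Leibler divergence between the samples is therefore at most $Cc_1^2$. By Pinsker's inequality their total variation distance is at most $1/2$ for small $c_1$. The two indices are at distance at least $\delta$ in the pseudometric $d$, so every estimator has error at least $\delta/2$ with probability at least $1/4$ under one of them.

For $H=0$, take $U_0,Z_0$ independent standard normal. Compare the same two indices, with the link $g_0$ in both models and $\delta=c_1n^{-1/2}$.
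\end{proof}

\begin{lemma}
Let $\lambda<\infty$ and $X=\sum_jj^{-1}N_j\phi_j$, with independent standard normal $N_j$. If $M\ge M_0(s)$, then for large $n$ every estimator has $d(\tilde U,U)\ge cn^{-\lambda/(2\lambda+1)}$ with probability at least $1/4$ under some model in $\mathcal M$ with this covariate.
\end{lemma}
\begin{proof}
Assumptions 1--3 hold for every $D\le2$. Put $\delta=c_1\sqrt{p/n}$, and for $\omega\in\{-1,1\}^p$ let
\[
U_\omega=\sqrt{1-\delta^2}\,N_1+\frac{\delta}{\sqrt p}\sum_{j=1}^p\omega_jN_{j+1}.
\]
For small $c_1$ we have $\delta\le Lp^{-\lambda}$, so $(g_0,U_\omega)$ satisfies Assumptions 4 and 5. By the Varshamov--Gilbert lemma there are at least $2^{p/8}$ sign vectors, any two of which differ in at least $p/8$ places. Their indices are at mutual distance at least $\delta/2$. The pairwise Kullback--Leibler divergences are at most $Cn\delta^2=Cc_1^2p$. Fano's inequality gives the result for small $c_1$.
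\end{proof}

\end{document}
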